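\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\setlist{nosep}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\LU}{\mathrm{L}_{\U}}

\title{A Direct Proof of the Optimal Mistake Bound\\ for Robust Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ashkezari proved that the optimal mistake bound in realizable robust online learning equals the $\U$-adversarial Littlestone dimension. That proof solves an auxiliary orientation game and then simulates it inside the learning game. We give a direct proof with no auxiliary game and no simulation. It rests on one observation: a single predictor is robustly correct on all the examples that would leave the dimension of the version space unchanged. The same few lines cover binary, finite and infinite label spaces.
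\end{abstract}

\section{Introduction}

This paper concerns online classification when the inputs are perturbed by an adversary. In every round the learner must label a perturbed point, and only afterwards is it told the clean point and the correct label (Definition~\ref{def:game}). Ashkezari~\cite{Ash26} introduced this model together with a dimension $\LU(\cH)$, where $\cH$ is the hypothesis class and $\U$ describes the permitted perturbations. The main theorem of that paper says that, on realizable sequences, the best possible mistake bound is exactly $\LU(\cH)$.

The difficulty in the upper bound is that the observed point may be a perturbation of many clean points, each of which would restrict the version space in a different way. The proof in \cite{Ash26} compares these candidates two at a time and then combines the comparisons into a prediction. We show that the learner need not compare them. It can afford a mistake on any candidate that lowers the dimension, and all the remaining candidates have the same label.

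\subsection*{Related work}

The only earlier proof that we know of is the one in \cite[Section~3]{Ash26}. It defines an \emph{orientation game}, in which the learner chooses between two candidates, and finds an optimal algorithm for that game. A second algorithm, based on an idea of Montasser, Hanneke and Srebro~\cite{MHS22}, looks for a candidate that the first algorithm prefers to every candidate with the opposite label. After a mistake it extracts a wrongly oriented pair and passes it to a simulated run of the orientation game. The multiclass theorem \cite[Section~4]{Ash26} uses modified versions of the game and of both algorithms.

Our learner is an adaptation of Littlestone's Standard Optimal Algorithm~\cite{Lit88} and its multiclass form, due to Daniely, Sabato, Ben-David and Shalev-Shwartz~\cite{DSBS15}. Their analysis joins two shattered trees under a new root to show that at most one label of a point preserves the dimension. This step is also used for the orientation game in \cite{Ash26}. Our point is that it applies directly to the robust game, where it makes the reduction unnecessary. The lower bound is the usual walk down a shattered tree, as in \cite{Lit88,Ash26}.

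\subsection*{Contributions}

\begin{itemize}
\item We derive the upper bound from one short lemma (Lemma~\ref{lem:predictor}), which replaces the orientation game, its optimal algorithm and the conversion of orientations into predictions.
\item We obtain the binary and multiclass theorems of \cite{Ash26} by one argument (Theorem~\ref{thm:main}). It uses only the definitions, and it makes no assumption on the instance space, the label space or the perturbations.
\item We check that the same lemma suffices for the agnostic upper bound of \cite{Ash26} (Corollary~\ref{cor:regret}), so the orientation game is not needed there either.
\end{itemize}

\section{Setup and Notation}

Let $\X$ and $\Y$ be nonempty sets of instances and labels, and let $\cH\subseteq\Y^\X$ be a nonempty class. An arbitrary map $\U:\X\to2^\X$ gives the perturbations $\U(x)$ of each instance $x$. The learner knows $\cH$ and $\U$.

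An \emph{example} is a pair $a=(x,y)\in\X\times\Y$. A function $f:\X\to\Y$ \emph{fits} $a$ if $f(z)=y$ for every $z\in\U(x)$. In the terms of \cite{Ash26}, $f$ has zero adversarial loss on $a$. For $\V\subseteq\cH$ we write
\[
\V_a=\{h\in\V: h\text{ fits }a\}.
\]

\begin{definition}[Robust Online Learning \cite{Ash26}]
\label{def:game}
Round $t=1,2,\dots$ of the game has three steps:
\begin{enumerate}[label=(\alph*)]
\item The learner is shown a point $Z_t\in\X$ of the adversary's choice.
\item It answers with a label $\hat Y_t\in\Y$.
\item The adversary discloses an example $(X_t,Y_t)$ such that $Z_t\in\U(X_t)$.
\end{enumerate}
The round is a \emph{mistake} if $\hat Y_t\ne Y_t$.
\end{definition}

A finite or infinite sequence of such triples $(Z_t,X_t,Y_t)$ is \emph{realizable} if some $h\in\cH$ fits all its examples $(X_t,Y_t)$. The \emph{optimal mistake bound} is
\[
\mathrm{M}^*=\inf_{\mathcal A}\ \sup_{S}\ \bigl|\{t:\hat Y_t\ne Y_t\}\bigr|,
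\]
where $\mathcal A$ ranges over deterministic learners, $S$ ranges over realizable sequences, and $\hat Y_t$ is the answer of $\mathcal A$ in round $t$ of $S$.

Two examples $(x,y)$ and $(x',y')$ \emph{conflict} if $y\ne y'$ and $\U(x)\cap\U(x')\ne\emptyset$.

\begin{definition}[$\U$-adversarial Littlestone Dimension \cite{Ash26}]
\label{def:dimension}
A \emph{tree of depth $d$} is a complete binary tree of depth $d$ with an example on each edge, such that the two examples leaving any internal node conflict. A class $\V$ \emph{shatters} the tree if, for every root-to-leaf path, some $h\in\V$ fits all the examples on the path. The dimension $\LU(\V)$ is the supremum of the depths of the trees that $\V$ shatters, with $\LU(\emptyset)=-1$.
\end{definition}

Every nonempty class shatters the tree of depth $0$, so its dimension is nonnegative. Passing to a subclass cannot increase the dimension.

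\begin{remark}
This is the multiclass definition of \cite[Section~4]{Ash26}, with the two examples of a node written on its outgoing edges. When $\Y=\{0,1\}$, one of these examples has label $0$ and the other has label $1$. Ordering the children by label then gives the binary definition of \cite[Section~3.1]{Ash26}.
\end{remark}

\section{The optimal mistake bound for arbitrary label spaces}
\label{sec:realizable}

We first attach a predictor to each possible version space.

\begin{lemma}
\label{lem:predictor}
For every nonempty class $\V$ of finite dimension there is a function $f_\V:\X\to\Y$ that fits every example $a$ with $\LU(\V_a)=\LU(\V)$.
\end{lemma}

\begin{proof}
Let $d=\LU(\V)$, and call an example $a$ \emph{heavy} if $\LU(\V_a)=d$. Suppose that two heavy examples $a$ and $b$ conflict. Take trees of depth $d$ shattered by $\V_a$ and $\V_b$, and attach them to a new root by edges carrying $a$ and $b$, respectively. Every member of $\V_a$ fits $a$ and every member of $\V_b$ fits $b$, so $\V$ shatters this tree of depth $d+1$, a contradiction.

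Hence, for each $z\in\X$, all heavy examples $(x,y)$ with $z\in\U(x)$ have the same label. Let $f_\V(z)$ be this label, or a fixed default label if there is no such example. Then $f_\V$ fits every heavy example.
\end{proof}

Let $f_\emptyset$ take the default label everywhere. Our learner keeps the hypotheses that fit the examples seen so far, and uses their predictor:
\begin{equation}
\label{eq:learner}
\V^1=\cH,\qquad \hat Y_t=f_{\V^t}(Z_t),\qquad \V^{t+1}=(\V^t)_{(X_t,Y_t)}.
\end{equation}
We can now prove the main theorem.

\begin{theorem}[Ashkezari~\cite{Ash26}]
\label{thm:main}
For every label space $\Y$, every nonempty $\cH\subseteq\Y^\X$ and every $\U$, we have $\mathrm{M}^*=\LU(\cH)$.
\end{theorem}

\begin{proof}
For the lower bound, fix a learner and a tree of depth $d$ shattered by $\cH$. The adversary starts at the root. At a node whose outgoing edges carry $(x,y)$ and $(x',y')$, it shows a point of $\U(x)\cap\U(x')$. Since $y\ne y'$, at least one of the two examples has a label different from the learner's answer. The adversary discloses such an example and follows its edge. After $d$ rounds the learner has made $d$ mistakes, and the sequence is realizable because its examples form a root-to-leaf path. Thus $\mathrm{M}^*\ge\LU(\cH)$, including when the dimension is infinite.

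For the upper bound, assume $\LU(\cH)<\infty$ and run \eqref{eq:learner} on a realizable sequence. Each $\V^t$ contains the realizing hypothesis, so the integers $\LU(\V^t)$ are nonnegative. They start at $\LU(\cH)$ and never increase. If round $t$ is a mistake, then $f_{\V^t}$ does not fit $(X_t,Y_t)$, because $Z_t\in\U(X_t)$. Lemma~\ref{lem:predictor} then gives $\LU(\V^{t+1})<\LU(\V^t)$. So there are at most $\LU(\cH)$ mistakes.
\end{proof}

\section{Regret bounds from the same lemma}
\label{sec:agnostic}

On an arbitrary sequence of $T$ rounds, the \emph{loss} of $h\in\cH$ is the number of rounds whose example $h$ does not fit. The learner's \emph{regret} is its number of mistakes minus the smallest loss of a hypothesis in $\cH$. The regret bound in \cite[Section~5]{Ash26} needs a realizable learner that updates only on selected rounds. Lemma~\ref{lem:predictor} supplies one, since $f_\V$ depends on nothing but $\V$. The rest of the argument below is unchanged from \cite{Ash26}. It uses the experts of Hanneke, Moran, Raman, Subedi and Tewari~\cite{HMRST23}, which build on \cite{BPS09}.

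\begin{corollary}
\label{cor:regret}
Let $L=\LU(\cH)<\infty$ and $T\ge1$. There is a randomized learner whose expected regret on every sequence of $T$ rounds is at most $\sqrt{LT}+\sqrt{(LT/2)\ln(T+1)}$.
\end{corollary}

\begin{proof}
Create an expert for each $J\subseteq\{1,\dots,T\}$ with $|J|\le L$. In round $t$ it predicts $f_\V(Z_t)$, where $\V$ consists of the hypotheses in $\cH$ that fit $(X_s,Y_s)$ for all $s\in J$ with $s<t$. There are at most $(T+1)^L$ experts.

Fix a sequence and $h\in\cH$. Go through the rounds in order, starting from $\V=\cH$ and $J=\emptyset$. Whenever $h$ fits $(X_t,Y_t)$ and $f_\V$ does not, add $t$ to $J$ and replace $\V$ by $\V_{(X_t,Y_t)}$. Each replacement keeps $h$ in $\V$ and lowers the dimension, by Lemma~\ref{lem:predictor}. Hence the final set satisfies $|J|\le\min\{L,T\}\le\sqrt{LT}$. Expert $J$ passes through the same classes $\V$, so it errs only in rounds of $J$ and in rounds whose example $h$ does not fit. Its number of mistakes is therefore at most the loss of $h$ plus $\sqrt{LT}$. To finish, follow in each round an expert drawn from the distribution of Theorem~\ref{thm:experts}, with the experts' mistake indicators as losses.
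\end{proof}

\section{Conclusion}

Examples that preserve the dimension never conflict, so one predictor fits them all. This fact gives the exact mistake bound of robust online learning for every label space. We end with two questions that the argument does not address.
\begin{itemize}
\item Evaluating $f_\V(z)$ involves the dimensions of subclasses for all clean points that can be perturbed to $z$. For which natural pairs $\cH,\U$ can this be done efficiently?
\item The function $f_\V$ need not belong to $\cH$. What is the best mistake bound when the learner must commit to a member of $\cH$ before seeing $Z_t$?
\end{itemize}

\appendix

\section{The expert advice bound}

The following standard guarantee for exponential weights is used only in Corollary~\ref{cor:regret}.

\begin{theorem}[{\cite[Theorem~2.2]{CL06}}]
\label{thm:experts}
For all integers $N,T\ge1$ there is a rule that chooses a distribution $p_t$ on $\{1,\dots,N\}$ from the loss vectors of the rounds before $t$, such that for all $\ell_1,\dots,\ell_T\in[0,1]^N$,
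\[
\sum_{t=1}^T\sum_{i=1}^N p_t(i)\,\ell_t(i)\le\min_{1\le i\le N}\sum_{t=1}^T\ell_t(i)+\sqrt{\frac T2\ln N}.
\]
\end{theorem}

\end{document}
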